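# A Max Pooling Layer Is Worth log log n Convolutional Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max pooling layer can be replaced by convolutional layers with the ReLU activation function. We determine the cost of this replacement, up to a constant factor, for inputs of limited precision. Stride-one max pooling with window size $n$ on $c$ channels of $b$-bit numbers is computed exactly by a convolutional ReLU network with $O(c+\log\log\min(n,2^b))$ channels in total, and no network with fewer channels in order of magnitude does so, whatever its depth, filters, and real weights. The standard replacement uses about $c\log_2 n$ channels. At any sufficiently large fixed depth $d$, the cost of pooling one channel is $\min(n,2^b)^{2^{-\Theta(d)}}$. The upper bounds rest on a general simulation: on a sufficiently sparse signal, a constant number of channels can evaluate any fixed first-order rule at all nonzero points at once, wherever these points lie.

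**Keywords:** Convolutional neural network · Max pooling · ReLU · Weight sharing · Limited precision

## 1 Introduction

Convolutional neural networks (CNNs) combine two kinds of nonlinearity. The ReLU (rectified linear unit) acts on a single weighted sum, whereas max pooling acts on a whole window of a feature map. It is natural to ask how much the second kind adds to the first [12, 17]. Šíma and Cabessa [17] approached this question through ordinary neural networks (NNs) that compute the maximum $\mathrm{MAX}_n$ of $n$ nonnegative numbers. They gave a NN of size $n$ and logarithmic depth, showed that limited input precision permits constant depth at quadratic size, and ruled out depth 2 for real inputs.

Replacing a pooling *layer* by *convolutional* layers differs from computing $\mathrm{MAX}_n$ in two respects. The windows overlap, so work can be shared among them. But all positions use the same weights, so different tasks cannot be assigned to different positions in advance. Without weight sharing, the algorithm of van Herk [8] and Gil and Werman [6] gives $O(1)$ neurons per position. It cuts the signal into fixed blocks, which a translation-equivariant network cannot do. With weight sharing, the best bound in terms of $n$ that we know of comes from repeatedly doubling the window, as in the logarithmic decomposition of mathematical morphology [2]. For $c$ input channels, this takes $c(\lceil\log_2 n\rceil+1)$ channels, that is, neurons per position.

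In this paper we find the true cost in the limited-precision setting of [17]. We treat pooling of stride one, from which strided pooling is obtained by subsampling [21]. Let $S(c,n,b)$ be the least total number of channels in a convolutional ReLU network (Section 2) that pools $c$ channels of $b$-bit numbers over windows of size $n$. Our main result is

$$S(c,n,b)=\Theta\bigl(c+\log\log N\bigr),\qquad\text{where } N=\min(n,2^b).$$

Thus max pooling is more efficient than convolution by an unbounded factor. This factor is exponentially smaller than window doubling suggests, and it drops to a constant once the layer has $\log\log N$ channels.

We prove two upper bounds (Section 3). The first gives $O(c+\log\log n)$ channels with integer weights polynomial in $c$, $n$, and $2^b$ (Theorem 1). The second replaces $n$ by $N$, using larger weights (Theorem 2). Both include a tradeoff between size and depth. The constructions use local maxima of the input as origins of coordinates. An entire ordinary NN is laid out next to each origin, and the origins exchange data through a filter designed to avoid collisions. The lower bound (Section 4) matches these results and holds for arbitrary real weights (Theorem 3).

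Most related work concerns a single window. Arora et al. [1] computed $\mathrm{MAX}_n$ in logarithmic depth, and Hertrich et al. [9] conjectured that this depth is necessary. For real inputs and integer weights it is [7], so limited precision is essential to our integer-weight constructions. For general weights, Brunck et al. [3] recently showed that two hidden layers suffice, and Zimmermann [22] gave such a network with widths $O(n^2)$ and $2^{O(n\log n)}$.

Doubly logarithmic bounds for the maximum go back to Valiant's parallel comparison model [19]. Safran et al. [15] approximated $\mathrm{MAX}_n$ in mean square with linear width and depth $O(\log\log n)$. Safran [14] proved that exact computation on real inputs in depth $3\le d\le\log_2\log_2 n$ requires width $\Omega(n^{1+1/(2^{d-2}-1)})$. Our lower bound adapts the Turán-type argument of [19, 15, 14] to bounded precision. Dutta et al. [4] achieved constant depth and linear width on random inputs by sparsifying and then hashing the input. All these constructions give each neuron its own weights. The general conversion of NNs into CNNs [13] spends one channel per neuron, and hence at least linearly many channels on any of them. Our main contribution is to reach the doubly logarithmic bound with shared weights, on every input, and for all windows and many channels simultaneously.

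## 2 A Formal Model of CNNs with Shared Weights

A *signal* is a function $x:\mathbb Z\to\mathbb R$, and a *filter* is a finitely supported function $w:\mathbb Z\to\mathbb R$. We write $(w*x)(i)=\sum_t w(t)x(i+t)$ and $R(\xi)=\max(0,\xi)$. A *CNN* with $c$ inputs and *size* $s$ is a sequence of signals $y_1,\dots,y_{c+s}$, called *channels*. The first $c$ channels are the inputs, and the others are given by

$$y_j=R\Bigl(w_{j0}+\sum_{1\le j'<j}w_{jj'}*y_{j'}\Bigr),\tag{1}$$

where the $w_{jj'}$ are filters and the bias $w_{j0}$ is a single real number. Some non-input channels are designated as outputs. The *depth* is the length of the longest path of nonzero filters. As in [17], connections may skip layers and arithmetic is exact. An *ordinary NN* is defined by (1) with numbers in place of signals and filters.

Max pooling with window size $n\ge2$ is the map

$$\mathrm{POOL}_n\,x(i)=\max\{x(i),\dots,x(i+n-1)\}.\tag{2}$$

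A *$b$-bit signal* takes values in $\{0,\dots,2^b-1\}$. We denote by $S(c,n,b)$ the least size of a CNN that outputs $\mathrm{POOL}_n x_1,\dots,\mathrm{POOL}_n x_c$ for all $b$-bit signals $x_1,\dots,x_c$. Finite signals with circular padding are periodic signals, so our upper bounds apply to them. Nonnegative fixed-point and floating-point numbers become bounded integers after scaling.

Logarithms are binary, and intervals consist of integers unless stated otherwise. We identify a subset of $\mathbb Z$ with its indicator signal and write $[\,\cdot\,]\in\{0,1\}$ for the truth value of a condition. A set is *$k$-separated* if its distinct points differ by at least $k$. A signal is $k$-separated if it is nonnegative and its support is $k$-separated.

All signals in our constructions are integer-valued and have a known bound. Shifts, convolutions, and affine combinations require no new channels, since they can be absorbed into subsequent filters. For integer signals $u,v$ with $|u|\le H$ and a $0/1$ signal $f$, we have

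$$\begin{gathered}[u\ge1]=R(u)-R(u-1),\qquad \max(u,v)=v+R(u-v),\\ f\cdot u=R(u+Hf-H)-R(-u+Hf-H).\end{gathered}\tag{3}$$

We call a transformation of signals *cheap* if it takes $O(1)$ channels whose weights and biases are integers bounded by a polynomial in its numerical parameters and the bound on its inputs. By (3), comparisons, Boolean operations, branching, and masking by a set are cheap. So is passing from a set $Q$ to $Q+A$ for a fixed finite set $A$.

We also use a constant-depth, quadratic-size network for the maximum of integers, similar to those in [15, 17]:

$$\max(v_1,\dots,v_m)=\sum_{j=1}^m v_j\cdot\bigl[v_j>v_{j'}\text{ for all }j'<j,\text{ and }v_j\ge v_{j'}\text{ for all }j'>j\bigr].\tag{4}$$

Applied to the shifts of a signal, it computes $\mathrm{POOL}_m$ with $O(m^2)$ channels in constant depth.

## 3 Upper Bounds

We begin with two lemmas that are not specific to pooling. The first shows that one channel can hold a whole layer of an ordinary NN, provided that well-separated origins are available. The neurons are placed on a Sidon set [5], so that each connection has a filter coefficient of its own.

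**Lemma 1.** *Let $\mathcal N$ be an ordinary integer-weight NN of depth $d$ with at most $s$ neurons, inputs included. Suppose that it has $\ell$ ports, each consisting of $h$ inputs and one output, where every output is an integer linear combination of non-input neurons. Put $\pi_j=j+2sj^2$.*

*Given a $6s^3$-separated set $P$ and signals $V_1,\dots,V_h$, one can compute with $O(d+h)$ channels a signal $Y$ that vanishes outside $P+\{\pi_1,\dots,\pi_\ell\}$ and has the following property. For every $p\in P$, if each port $j$ receives $V_1(p+\pi_j),\dots,V_h(p+\pi_j)$, then each port $j$ outputs $Y(p+\pi_j)$. For bounded $d$ and $h$, this transformation is cheap.*

*Proof.* Number the ports $1,\dots,\ell$, and give the non-input neurons distinct numbers in $(\ell,s]$. For $j\ne j'$, the difference

$$\pi_{j'}-\pi_j=(j'-j)+2s(j'^2-j^2)$$

is nonzero and determines the pair $(j,j')$. Indeed, its residue modulo $2s$ determines $j'-j$, and then its value determines $j'+j$. Moreover, $|\pi_{j'}-\pi_j|<3s^3$, whereas positions $p+\pi_j$ and $p'+\pi_{j'}$ with distinct $p,p'\in P$ are more than $3s^3$ apart.

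Mask each $V_f$ by $P+\{\pi_1,\dots,\pi_\ell\}$. For each layer of $\mathcal N$ in turn, we construct a channel that holds the state of its neuron $j$ at $p+\pi_j$ for every $p\in P$, and is zero elsewhere.

The *sources* for a layer are the masked inputs and the channels of earlier layers. For every connection from a neuron or port $j'$ stored in a source to a neuron $j$ of the current layer, put the weight of this connection at offset $\pi_{j'}-\pi_j$ in the filter applied to that source. Let $\Xi$ be the sum of these convolutions. By the preceding paragraph, the coefficient assigned to $(j,j')$ contributes at a position $p+\pi_{j''}$ only when $j''=j$. Hence $\Xi(p+\pi_j)$ is exactly the weighted sum entering neuron $j$ in the copy of $\mathcal N$ at $p$. If $H\ge|\Xi|$, the required channel is

$$R\Bigl(\Xi(i)-H+\sum_j(H+w_{j0})\,P(i-\pi_j)\Bigr),$$

where $j$ ranges over the current layer and $w_{j0}$ is its bias. The outputs are collected by filters of the same form and then masked. For bounded $d$ and $h$, all the bounds $H$ are polynomial. □

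The next lemma lets the points of a sparse set communicate, even when they lie close together. We first specify the rules that they may evaluate.

A *table* is a nonempty finite set of integer tuples of a fixed length, called *rows*. An *expression of range $r$* is built from integer constants, integer variables, and entries of row variables by the following operations:

- addition, and multiplication by an integer constant;
- branching, "if $\varphi_1\ge0$ then $\varphi_2$ else $\varphi_3$";
- taking the maximum over a row variable, or over an integer variable in $\{0,\dots,r\}$.

Its *length* is the number of its symbols, with each constant counted as one symbol. Comparisons, Boolean connectives, and quantifiers over rows or over $\{0,\dots,r\}$ are all expressible.

Suppose that a table with bounded entries is presented as a list of $\ell$ rows, each flagged as valid or invalid, with repetitions allowed. Then an expression of bounded length is evaluated by an ordinary NN of bounded depth, size $(\ell+r)^{O(1)}$, and polynomial integer weights. To see this, evaluate each subexpression for every assignment of its free variables by (3) and (4). In a maximum over rows, replace the values coming from invalid rows by a large negative constant.

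Given a set $Q$, signals $v_1,\dots,v_h$, and a radius $L$, the *view* from $q\in Q$ is the table

$$T(q)=\{(q'-q,\,v_1(q'),\dots,v_h(q')) : q'\in Q,\ |q'-q|\le L\}.$$

**Lemma 2.** *For every $\lambda$ there are $\delta\in(0,1)$ and $L_0$ with the following property. Let $L\ge L_0$, $r=\lfloor L^\delta\rfloor$, and $h\le\lambda$. Let $\varphi$ be an expression of range $r$ and length at most $\lambda$, without free variables. There is a cheap transformation, with filters of length $O(L)$, that maps $Q,v_1,\dots,v_h$ to the signal equal to $\varphi(T(q))$ for $q\in Q$ and to zero elsewhere, whenever every interval of $L$ integers contains at most $r$ points of $Q$. The implied constants depend only on $\lambda$.*

*Proof.* We will apply Lemma 1 to a NN with $\ell=r^5$ ports and at most $s=r^\gamma$ neurons, where the integer $\gamma$ depends only on $\lambda$. The size of this NN does not depend on the values of the constants occurring in it, so $\gamma$ can be fixed now. Let $\delta=1/(3\gamma+2)$ and $\Delta=\lfloor L/r\rfloor$. Choose $L_0$ so that $r\ge10^4\ln(7L)$ for all $L\ge L_0$. Then $\Delta\ge r^{3\gamma+1}\ge6s^3$, and $1\le\pi_j\le L$ for all $j\le s$.

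*Choosing the origins.* Call $p\in Q$ a *leader* if $Q\cap(p-\Delta,p)=\emptyset$. The set $P$ of leaders is $\Delta$-separated and cheap to compute. Starting from $q\in Q$, move to the preceding point of $Q$ as long as its distance is less than $\Delta$. There are fewer than $r$ moves, since otherwise $r+1$ points would lie in an interval of $L$ integers. We thus reach a leader $p$ with $0\le q-p<L$, which we call the leader *of* $q$. The view from $q$ involves only points in $[p-L,p+2L]$.

*A filter that avoids collisions.* We need a shift-invariant form of superimposed codes, as in [10, 11]. We claim that there is a set $B\subseteq[-3L,3L]$ such that, for every $U\subseteq(-3L,4L]$ with $|U|\le7r$ and every $\tau\in U\cap[-L,2L]$,

$$(\pi_j+B)\cap U=\{\tau\}\quad\text{for some } j\le\ell.\tag{5}$$

Include each point of $[-3L,3L]$ in $B$ independently with probability $1/(14r)$. For fixed $U,\tau,j$, the equality in (5) has probability at least $\frac1{14r}\bigl(1-\frac{7r}{14r}\bigr)=\frac1{28r}$. It depends only on the choices made in $U-\pi_j$. Since $|U-U|\le49r^2$, we can greedily select at least $\ell/(49r^2)$ indices $j$ for which these sets are pairwise disjoint. Hence (5) fails with probability at most $\exp(-r^2/1372)$. There are at most $(7L)^{7r}$ pairs $(U,\tau)$, and $7r\ln(7L)<r^2/1372$. The claim follows by the union bound. Fix such a set $B$.

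*Gathering.* Compute the signals

$$C(i)=\sum_{t\in B}Q(i+t),\qquad V_0(i)=\sum_{t\in B}t\,Q(i+t),\qquad V_f(i)=\sum_{t\in B}(Q\cdot v_f)(i+t)\quad(1\le f\le h).$$

Call port $j$ of a leader $p$ *valid* if $C(p+\pi_j)=1$. In that case $p+\pi_j+B$ contains exactly one point of $Q$, namely $p+\tau_j$ with $\tau_j=\pi_j+V_0(p+\pi_j)$. Furthermore, $V_f(p+\pi_j)=v_f(p+\tau_j)$ for $1\le f\le h$. Thus every valid port correctly describes a point of $Q$. By (5) with $U=(Q-p)\cap(-3L,4L]$, every point of $Q\cap[p-L,p+2L]$ is described by some valid port of $p$.

*Computing.* Call a valid port $j$ *responsible* if no earlier valid port has the same offset $\tau_j$, and $p$ is the leader of $p+\tau_j$. The latter condition can be read from the ports. It says that $0\le\tau_j<L$ and that, for every valid offset $\tau\in(0,\tau_j]$, there is a valid offset in $(\tau-\Delta,\tau)$. Among the ports of all leaders, exactly one is responsible for any given point of $Q$.

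Let $\mathcal N$ read $C,V_0,\dots,V_h$ at its ports. It outputs $\varphi(T(p+\tau_j))$ at each responsible port $j$, and zero at the other ports. The table $T(p+\tau_j)$ is presented by the valid ports $j'$ with $|\tau_{j'}-\tau_j|\le L$. Therefore $\mathcal N$ has bounded depth and at most $r^\gamma$ neurons for some $\gamma=\gamma(\lambda)$, as announced. Lemma 1 gives its output signal $Y$.

*Returning the results.* The desired signal is

$$Q(q)\cdot\sum_{t\in B}Y(q-t).\tag{6}$$

Indeed, let $q\in Q$, and suppose that a responsible port is located at $q-t$ for some $t\in B$. Then $q$ is the unique point of $Q$ in $q-t+B$, so this port is responsible for $q$. Conversely, the port responsible for $q$ occurs exactly once in (6). All steps are cheap and use filters of length $O(L)$. □

We now express pooling by operations on sparse signals. It is convenient to use centered windows,

$$D_\rho v(i)=\max\{v(i+t):|t|\le\rho\}.$$

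These operators are monotone, commute with pointwise maxima, and satisfy $D_\rho D_\sigma=D_{\rho+\sigma}$.

The first operation, *elimination*, keeps only local maxima. Using local extrema as shift-invariant landmarks is a familiar idea in string processing [16]. For a nonnegative signal $v$, let $E_\rho v(p)=v(p)$ if $p$ is the leftmost point at which $v$ attains its maximum on $[p-\rho,p+\rho]$, and let $E_\rho v(p)=0$ otherwise. Equivalently,

$$E_\rho v(p)=v(p)\cdot\bigl[v(p)>\mathrm{POOL}_\rho v(p-\rho)\ \text{ and }\ v(p)\ge \mathrm{POOL}_\rho v(p+1)\bigr].\tag{7}$$

Clearly $E_\rho v\le v$, and $E_\rho v$ is $\rho$-separated.

The second operation, *resampling*, evaluates a pooled signal on a grid anchored at the support $Z$ of $v$. Call a pair $(p,j)$ *admissible* if $p\in Z$, $0\le jk\le2\rho$, and $Z\cap(p,p+(j+1)k)=\emptyset$. Define

$$G=\{p+jk-\rho:(p,j)\text{ is admissible}\},\qquad F_{\rho,k}\,v=G\cdot D_{\rho+3k}v.\tag{8}$$

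The intervals $[p+jk,p+(j+1)k)$ of admissible pairs are pairwise disjoint. Hence $G$ and $F_{\rho,k}v$ are $k$-separated.

**Lemma 3.** *Let $v$ be a nonnegative signal.*

*(a) If $\rho\ge6k$, then*

$$D_\rho v(i)=\max\bigl\{D_{\rho-6k}E_{6k}v(i),\ D_{3k}v(i-\rho+3k),\ D_{3k}v(i+\rho-3k)\bigr\}.$$

*(b) If $\rho\ge0$ and $v$ is the pointwise maximum of at most three $3k$-separated signals, then*

$$D_\rho v\le D_{3k}F_{\rho,k}v\le D_{\rho+6k}v.$$

*Proof.* (a) Each term on the right is at most $D_\rho v(i)$. Let $p$ be the leftmost maximizer of $v$ on $[i-\rho,i+\rho]$. If $|p-i|\le\rho-6k$, then $E_{6k}v(p)=v(p)$, and the first term equals $v(p)$. Otherwise $p$ lies in the window of one of the other two terms.

(b) The second inequality is immediate. For the first, assume $D_\rho v(i)>0$. It suffices to find $q\in G$ with $|q-i|\le3k$, because then $F_{\rho,k}v(q)=D_{\rho+3k}v(q)\ge D_\rho v(i)$.

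Let $p$ be the last point of $Z$ in $[i-\rho,i+\rho]$, and let $j=\lfloor(i+\rho-p)/k\rfloor$. If $(p,j)$ is admissible, take $q=p+jk-\rho\in(i-k,i]$. Otherwise $Z$ has a point in $(i+\rho,i+\rho+k)$. From there, move to the next point of $Z$ as long as its distance is less than $k$. There are at most two moves, since four points of $Z$ cannot span a distance less than $3k$. We stop at some $p'\in(i+\rho,i+\rho+3k)$ for which $(p',0)$ is admissible, and take $q=p'-\rho$. □

Lemma 2 can perform each of these operations on a single sparse signal. To obtain a bound additive in $c$, we store many sparse signals together. A *record* of a family $(v_a)_{a\in A}$ of nonnegative signals, indexed by positive integers, is a triple $(a,p,v_a(p))$ with $v_a(p)>0$. A *$g$-code* of the family is a triple of signals $(\alpha,\omega,\nu)$, all vanishing outside the support of $\alpha$, such that $0\le\omega\le g^2$ and

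$$q\mapsto\bigl(\alpha(q),\ q+\omega(q),\ \nu(q)\bigr)$$

is a bijection from the support of $\alpha$ onto the set of records. Shifting a code gives a code of the shifted family. Restricting it to an interval of indices is cheap, by masking.

**Lemma 4.** *There are absolute constants $\eta\in(0,1)$ and $\kappa$ with the following property. Let $k\ge\kappa$ and $K=mk$, where $m,g\le k^\eta$ are positive integers, and let $A$ be an interval of at most $g$ positive integers. Suppose that we are given at most five $2g$-codes of families of $k$-separated signals with indices in $A$. Let $v_a$ be the pointwise maximum of the given signals with index $a$. Then a $g$-code of $(E_{6K}v_a)_{a\in A}$ and a $g$-code of $(F_{3K,k}v_a)_{a\in A}$ are cheap to compute, with filters of length $O(K)$.*

*Proof.* Let $(u_a)_{a\in A}$ be either of the two output families. Each $u_a$ is $k$-separated, and its support lies in $\operatorname{supp}v_a+k\{-3m,\dots,3m\}$. By (7) and (8), $u_a(p)$ is determined by the input records of index $a$ within distance $6K$ of $p$. Its definition uses a bounded number of comparisons, maxima, and quantifiers, which range over these records and over $j\in\{0,\dots,6m\}$. Our choice of constants will ensure $5g^2\le k$.

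We first decide where to store the output records. Let $W$ be the union of the supports of the $u_a$. Call $p\in W$ a *head* if $W\cap[p-g,p)=\emptyset$. Starting from $p\in W$, one cannot make $g$ leftward moves in $W$ of length at most $g$ each. Otherwise two of the $g+1$ visited points would lie in the support of the same $u_a$, at distance at most $g^2<k$. Hence the last head $p^*\le p$ exists and satisfies $p-p^*\le g(g-1)$. Store the record $(a,p,u_a(p))$ at

$$q=p^*-(a-\min A).\tag{9}$$

Then $0\le p-q<g^2$. Distinct heads are more than $g$ apart, so $q$ determines $p^*$ and $a$. It then determines $p$, since $u_a$ is $k$-separated. Thus (9) defines a $g$-code.

Let $X$ be the union of the supports of the input codes, and put

$$Q=X+k\{-3m,\dots,3m\}+[-g^2,4g^2],\qquad L=7K.$$

The set $Q$ is cheap to compute, and it contains $X$ and all positions (9). An interval of length $O(K)$ contains $O(mg)$ points of $X$, and each point of $X$ generates $O(mg^2)$ points of $Q$. Hence an interval of $L$ integers contains $O(m^2g^3)$ points of $Q$.

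The output code at $q$ is determined by the values $u_a(p)$ for $a\in A$ and $p\in[q-g,q+g^2]$. The input records needed for these values are stored within distance $6K+5g^2\le L$ of $q$. They therefore appear in the view from $q$ formed by $Q$ and the at most fifteen input signals. Position $q$ stores a record of index $a$ at $q+t$ exactly when $0\le t<g^2$, $u_a(q+t)>0$, and $q+a-\min A$ is the last head not exceeding $q+t$. Consequently, each of the three output signals is given by an expression of the view whose integer variables need only range up to $O(m+g^2)$. The lengths of these expressions are bounded by an absolute constant $\lambda\ge15$.

Take $\delta$ and $L_0$ from Lemma 2 for this $\lambda$, and set $\eta=\delta/6$. Then $m^2g^3\le k^{5\delta/6}$. For sufficiently large $\kappa$, we have $5g^2\le k$ and $L\ge L_0$, and both the number of points of $Q$ per interval and the ranges of the variables are at most $\lfloor L^\delta\rfloor$. Three applications of Lemma 2 complete the proof. □

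We can now prove the first upper bound. The network eliminates points at rapidly growing scales and then resamples through the same scales in reverse order. The number of signals that share a code doubles at each scale, so the cost of handling $c$ channels forms a geometric series.

**Theorem 1.** *There is an absolute constant $\theta\in(0,1)$ such that, for all $c,b,d\ge1$ and $n\ge2$, the map $\mathrm{POOL}_n$ on $c$ channels of $b$-bit signals is computed by a CNN of depth $O(d)$ and size*

$$O\bigl(c\,n^{2\theta^d}+d\bigr).$$

*Its filters have length $O(n)$, and its weights and biases are integers bounded by a polynomial in $c$, $n$, and $2^b$. In particular, $S(c,n,b)=O(c+\log\log n)$.*

*Proof.* *The scales.* Take $\eta$ and $\kappa$ from Lemma 4, and put $\theta=1/(1+\eta/2)$. Let

$$e_0=\bigl\lceil\max\{2/\eta^2,\ \log_4\kappa,\ \theta^d\log_4n\}\bigr\rceil,\qquad k_0=4^{e_0}=O\bigl(n^{\theta^d}\bigr).$$

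If $n<17k_0$, formula (4) already gives the result. Otherwise let $e^*\ge e_0$ be the largest integer with $17\cdot4^{e^*}\le n$. Define

$$e_{j+1}=\min\{e^*,\ e_j+\lfloor\eta e_j\rfloor\},\qquad k_j=4^{e_j},$$

and stop at the first index $J$ with $e_J=e^*$. We have $\lfloor\eta e_j\rfloor\ge\eta e_j/2\ge1/\eta$. Hence $e_j\ge\theta^{-j}e_0$ and $\eta e_j\ge j+1$ for $j<J$. It follows that $J\le d$ and

$$4\le k_{j+1}/k_j\le k_j^\eta,\qquad 2^{j+1}\le k_j^\eta\qquad(0\le j<J).\tag{10}$$

Put $\rho_j=6(k_j+\dots+k_J)$ and $\sigma_j=\rho_j-3k_j$ for $0\le j\le J$, and let $\rho_{J+1}=0$. Since $6k_J\le\rho_0\le8k_J$ and $17k_J\le n<68k_J$, we have $2\rho_0+1\le n\le6(2\rho_0+1)$. Thus $\mathrm{POOL}_nx$ is the maximum of at most six shifts of $D_{\rho_0}x$, and it suffices to compute the latter.

*One channel.* For an input signal $x$, let

$$z_{-1}=x,\qquad z_j=E_{6k_j}z_{j-1}\quad(0\le j\le J).\tag{11}$$

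Starting from $u_J=z_J$, define for decreasing $j$

$$\begin{aligned}v_j(i)&=\max\{u_{j+1}(i),\ z_j(i-\sigma_{j+1}),\ z_j(i+\sigma_{j+1})\}&&(-1\le j<J),\\ u_j&=F_{3k_{j+1},\,k_j}\,v_j&&(0\le j<J).\end{aligned}\tag{12}$$

For $j\ge0$, the signal $z_j$ is $6k_j$-separated and $u_j$ is $k_j$-separated. We prove by downward induction that

$$D_{\rho_{j+1}}z_j\le D_{3k_j}u_j\le D_{\rho_j}x\qquad(0\le j\le J).\tag{13}$$

For $j=J$, this follows from $u_J=z_J\le x$. Assume (13) for $j+1$, where $j\ge-1$. Apply Lemma 3(a) to $z_j$ with $k=k_{j+1}$ and $\rho=\rho_{j+1}$. Its first term is $D_{\rho_{j+2}}z_{j+1}$, so the induction hypothesis and $z_j\le x$ give

$$D_{\rho_{j+1}}z_j\le D_{3k_{j+1}}v_j\le D_{\rho_{j+1}}x.\tag{14}$$

If $j\ge0$, then $v_j$ is the maximum of three $3k_j$-separated signals, by (10). Lemma 3(b) yields

$$D_{3k_{j+1}}v_j\le D_{3k_j}u_j\le D_{6k_j}D_{3k_{j+1}}v_j.$$

Together with (14) and $\rho_j=\rho_{j+1}+6k_j$, this proves (13) for $j$. Finally, (14) for $j=-1$ gives the exact identity

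$$D_{\rho_0}x=D_{3k_0}v_{-1}.\tag{15}$$

*All channels.* Divide $\{1,\dots,c\}$ into consecutive blocks of $2^j$ indices, the last one possibly shorter, and call them *$j$-groups*. Each $(j+1)$-group is the union of at most two $j$-groups.

For each input channel $a$, compute $z_0$ by (7) and (4), using $O(k_0^2)$ channels and constant depth. The triple $(a\cdot[z_0>0],\,0,\,z_0)$ is a $1$-code of this signal. For $j=0,\dots,J-1$, apply Lemma 4 to each $(j+1)$-group with

$$k=k_j,\qquad K=k_{j+1},\qquad g=2^{j+1},$$

as permitted by (10). From the at most two codes of the signals $z_j$ of this group, we obtain one $2^{j+1}$-code of its signals $z_{j+1}$.

On the way back, we maintain a $2^{j+1}$-code of the signals $u_j$ of each $j$-group. For $j=J$, the code of $z_J$ serves. For $j<J$ and a given $(j+1)$-group, the signals $v_j$ in (12) are described by at most five $2g$-codes. These are the code of $u_{j+1}$ and two shifts of each of the at most two codes of $z_j$. Lemma 4, with the same $k,K,g$ as above, gives a $2^{j+1}$-code of the signals $u_j$. We restrict it to each of the two $j$-groups.

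In the end, each input channel has a $2$-code of its signal $u_0$, from which

$$u_0(i)=\sum_{t=0}^4\nu(i-t)\cdot[\omega(i-t)=t].$$

Formulas (15) and (4) then give $D_{\rho_0}x$ with $O(k_0^2)$ further channels per input.

The groups are processed in parallel, so the depth is $O(J+1)=O(d)$. The size is

$$O\Bigl(ck_0^2+\sum_{j<J}\bigl\lceil c/2^{j+1}\bigr\rceil\Bigr)=O\bigl(c\,n^{2\theta^d}+d\bigr).$$

Every code is nonnegative and can be stored in three channels, with values at most $\max(c,n,2^b)$. Hence neither weights nor filter lengths accumulate from one scale to the next. Choosing $d=O(1+\log\log n)$ with $n^{\theta^d}\le2$ gives the last assertion. □

When the window is much longer than the number of possible input values, most of the scales can be skipped. Once the local maxima are $2^{O(b)}$ apart, there is room next to each of them for a table of all $b$-bit values. We use such tables to turn maxima into sums by exponentiation, a device known from shortest-path algorithms [20]. This requires exponentially large weights.

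**Theorem 2.** *Let $N=\min(n,2^b)$. For every $d\ge1$, the map $\mathrm{POOL}_n$ on $c$ channels of $b$-bit signals is computed by an integer-weight CNN of depth $O(d)$ and size $O(c\,N^{6\theta^d}+d)$. In particular, $S(c,n,b)=O(c+\log\log N)$.*

*Proof.* Let $M=2^b$ and $k=6(2M)^3$. If $n\le13k$, then $n\le624N^3$ and Theorem 1 applies. Assume therefore that $n>13k$, so that $N=M$. Put $\rho=\lfloor(n-1)/2\rfloor\ge6k$. Then $\mathrm{POOL}_nx$ is the maximum of at most two shifts of $D_\rho x$.

Use Theorem 1 to compute $\mathrm{POOL}_{6k}$ on all $c$ channels within the claimed bounds. We show that $O(1)$ additional channels per input $x$ suffice.

The signal $D_{3k}x$ is the maximum of two shifts of $\mathrm{POOL}_{6k}x$, and $z=E_{6k}x$ is obtained by (7). Let $\rho'=\rho-6k$ and $u=F_{\rho',k}z$. Lemma 3(b) gives $D_{\rho'}z\le D_{3k}u\le D_\rho x$. Hence, by Lemma 3(a),

$$D_\rho x(i)=\max\{D_{3k}u(i),\ D_{3k}x(i-\rho+3k),\ D_{3k}x(i+\rho-3k)\}.$$

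Since $u$ is $k$-separated, its maximum on an interval of at most $k$ integers equals its sum there. Thus $D_{3k}u$ is the maximum of seven convolutions of $u$. It remains to compute $u=G\cdot D_{\rho-3k}z$.

Let $Z=\operatorname{supp}z$. By (8), $q\in G$ exactly when $Z$ meets $[q-\rho',q+\rho'+k)$ and its last point $p$ there satisfies $k\mid q+\rho'-p$. Therefore

$$G(q)=\Bigl[\ \sum_{t=-\rho'}^{\rho'+k-1}\varepsilon_t\,2^{t+\rho'}Z(q+t)\ge1\Bigr],$$

where $\varepsilon_t=1$ if $k\mid\rho'-t$, and $\varepsilon_t=-1$ otherwise. Indeed, the last nonzero term determines the sign of the sum.

Define $\psi(0)=0$ and $\psi(e)=(2n)^e$ for $1\le e<M$. The function $\psi$ is an integer linear combination of the $M-1$ thresholds $[\,\cdot\ge e]$. By (3), it is computed by a one-port NN with at most $2M$ neurons. The set $Z$ is $6(2M)^3$-separated, so Lemma 1, with its input and output shifted by $\pi_1$, gives the signal $\psi(z)$ with $O(1)$ channels. Now form

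$$\Sigma(q)=\sum_{|t|\le\rho-3k}\psi\bigl(z(q+t)\bigr).$$

This sum has at most $n$ terms. If $\mu=D_{\rho-3k}z(q)$ is positive, then $(2n)^\mu\le\Sigma(q)<(2n)^{\mu+1}$, and otherwise $\Sigma(q)=0$. In both cases

$$\mu=\sum_{e=1}^{M-1}\bigl[\Sigma(q)\ge(2n)^e\bigr].$$

This is again a one-port NN with at most $2M$ neurons. Applying Lemma 1 on the $k$-separated set $G$ gives $u$. □

## 4 Lower Bound

We now show that the doubly logarithmic term cannot be removed. On inputs of period $p$, a CNN of size $s$ becomes an ordinary NN with only $sp$ neurons, and we are free to choose $p$ to suit the precision. We then make the layers affine one at a time, following [19, 15, 14]. The argument of [14] assigns real values of very large magnitude to the discarded variables. Here we assign random integers from a bounded range instead.

We use Turán's theorem [18] in the following form: a graph with $f$ vertices and at most $m$ edges has an independent set of size at least $f^2/(2m+f)$.

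**Theorem 3.** *If a CNN of size $s$ and depth $d$, with arbitrary real filters and biases, computes $\mathrm{POOL}_n$ on all $b$-bit signals, then*

$$N=\min(n,2^b)\le(3s)^{5d\,2^d}.\tag{16}$$

*Proof.* Let $p=(3s)^{2^d}$ and $\Gamma=18sp^3$, so that $\Gamma\le p^5$. Suppose that (16) fails. Then $p\le n$ and $\Gamma^d\le2^b-1$. On $p$-periodic inputs all channels are $p$-periodic. We thus obtain an ordinary NN with inputs $x_1,\dots,x_p$, depth at most $d$, and $sp$ non-input neurons. One of these neurons computes $\max(x_1,\dots,x_p)$ on $\{0,\dots,\Gamma^d\}^p$.

For $e=0,\dots,d$, we construct a set $I_e\subseteq\{1,\dots,p\}$ of *free* variables, an integer $\beta_e\ge0$, and a real box $\mathcal B_e\subseteq[0,\Gamma^d]^p$ with the following properties:

1. $|I_e|\ge p/(3s)^{2^e-1}$.
2. In $\mathcal B_e$, the free variables range over the real interval $[\beta_e,\beta_e+\Gamma^{d-e}]$, and the other variables are fixed to integers not exceeding $\beta_e$.
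3. Every neuron in the first $e$ layers is an affine function on $\mathcal B_e$.

Start with $I_0=\{1,\dots,p\}$ and $\beta_0=0$. Suppose that stage $e<d$ is complete. The excitation of each neuron in layer $e+1$ is then an affine function of the free variables on $\mathcal B_e$. Whenever it has at least two nonzero coefficients, join by an edge two variables whose coefficients are largest in absolute value. This gives a graph on $I_e$ with at most $sp$ edges. By Turán's theorem, it has an independent set $I_{e+1}$ with

$$|I_{e+1}|\ge\frac{|I_e|^2}{3sp}\ge\frac{p}{(3s)^{2^{e+1}-1}}.$$

Put $\mu=\Gamma^{d-e-1}$ and $H=6sp^3\mu=\Gamma^{d-e}/3$. Fix each variable in $I_e\setminus I_{e+1}$ to a uniformly random integer in $[\beta_e,\beta_e+H)$. Choose $\beta_{e+1}$ uniformly among the integers in $[\beta_e+H,\beta_e+2H)$. All these choices are independent. They define a box $\mathcal B_{e+1}\subseteq\mathcal B_e$ with property 2.

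Consider a neuron in layer $e+1$ whose excitation is not constant on $\mathcal B_e$, and let $w>0$ be the largest absolute value of its coefficients. Let $\xi$ be its excitation at the corner of $\mathcal B_{e+1}$ where all free variables equal $\beta_{e+1}$. Then $\xi$ is an affine function of the random integers. We claim that one of them has a coefficient of absolute value at least $w/(2p)$.

This is clear if the variable with the largest coefficient is not in $I_{e+1}$. Suppose that it is. If the second largest coefficient has absolute value at least $w/(2p)$, then its variable lies outside $I_{e+1}$ by independence, and the claim holds. Otherwise the coefficient of $\beta_{e+1}$, which is the sum of the coefficients over $I_{e+1}$, has absolute value at least $w-p\cdot w/(2p)=w/2$. This proves the claim.

On $\mathcal B_{e+1}$, the excitation differs from $\xi$ by at most $pw\mu$. It can therefore change sign there only if $|\xi|\le pw\mu$. Condition on all the random integers except the one given by the claim. At most $4p^2\mu+1$ of its $H$ values satisfy this inequality, so a sign change has probability at most

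$$\frac{5p^2\mu}{H}=\frac5{6sp}.$$

There are at most $sp$ neurons. Hence for some choice no excitation in layer $e+1$ changes sign, which gives property 3.

At stage $d$, we have $|I_d|\ge3s\ge2$, and the output is affine on $\mathcal B_d$. Let two free variables range over $\{\beta_d,\beta_d+1\}$, and set the other free variables to $\beta_d$. At these four integer points, the maximum takes the values $\beta_d,\ \beta_d+1,\ \beta_d+1,\ \beta_d+1$. No affine function takes these values at the corners of a square, which is a contradiction. □

**Corollary 1.** *For all $c,b\ge1$ and $n\ge2$,*

$$S(c,n,b)=\Theta\bigl(c+\log\log\min(n,2^b)\bigr).$$

*Moreover, there is $\varepsilon>0$ such that, for $c=1$ and every sufficiently large fixed $d$, the least size in depth at most $d$ lies between $\frac13N^{1/(5d2^d)}$ and $O(N^{2^{-\varepsilon d}})$.*

*Proof.* The upper bounds follow from Theorem 2, and the lower bound for fixed depth is (16). A CNN for $c$ channels has $c$ distinct outputs, so $s\ge c$. Setting all but one of its inputs to zero and using $d\le s$ in (16), we obtain

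$$\log\log N\le s+\log\bigl(5s\log(3s)\bigr)=O(s).\qquad\square$$

The same bounds hold for $n\times\dots\times n$ windows in any fixed dimension. For the upper bound, pool along one axis after another. For the lower bound, consider inputs that depend on one coordinate only.

## 5 Conclusion

We determined how many convolutional ReLU channels are needed to replace a stride-one max pooling layer on inputs of limited precision. The answer is $\Theta(c+\log\log\min(n,2^b))$. The doubly logarithmic term is caused entirely by weight sharing, since $O(c)$ neurons per position suffice without it [6, 8]. Theorem 1 also applies to whole networks. Consider a CNN with rational weights, $b$-bit inputs, and $s$ channels, which contains $\Lambda$ such pooling layers with windows of size at most $n$. Its internal signals become bounded integers after scaling, so it is equivalent to a CNN without pooling of size $O(s+\Lambda\log\log n)$.

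Our measure counts neurons rather than multiplications, the filters are long, and the hidden constants are large. The constructions are therefore not meant to compete with window doubling on small windows.

Two questions remain open. The first is whether the bound of Theorem 2 can be attained with polynomial weights. Theorem 1 already does so when $b\ge(\log n)^{\Omega(1)}$. The second concerns unrestricted real inputs and real weights, for which the cost of pooling one channel is now known to lie between $(1-o(1))\log\log n$ and $\lceil\log n\rceil+1$.

## References

1. Arora, R., Basu, A., Mianjy, P., Mukherjee, A.: Understanding deep neural networks with rectified linear units. In: Proc. ICLR 2018 (2018)
2. van den Boomgaard, R., van Balen, R.: Methods for fast morphological image transforms using bitmapped binary images. CVGIP Graph. Models Image Process. **54**(3), 252–258 (1992)
3. Brunck, F., Hertrich, C., Ruess, K., Stade, J., Yehudayoff, A.: Two ReLU layers is all you need. arXiv:2610.28587 (2026)
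4. Dutta, A., Safran, I., Valiant, P.: The median is easier than it looks: Approximation with a constant-depth, linear-width ReLU network. arXiv:2602.07219 (2026)
5. Erdős, P., Turán, P.: On a problem of Sidon in additive number theory, and on some related problems. J. London Math. Soc. **16**, 212–215 (1941)
6. Gil, J., Werman, M.: Computing 2-D min, median, and max filters. IEEE Trans. Pattern Anal. Mach. Intell. **15**(5), 504–507 (1993)
7. Haase, C., Hertrich, C., Loho, G.: Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. In: Proc. ICLR 2023 (2023)
8. van Herk, M.: A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels. Pattern Recognit. Lett. **13**(7), 517–521 (1992)
9. Hertrich, C., Basu, A., Di Summa, M., Skutella, M.: Towards lower bounds on the depth of ReLU neural networks. SIAM J. Discret. Math. **37**(2), 997–1029 (2023)
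10. Kautz, W.H., Singleton, R.C.: Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory **10**(4), 363–377 (1964)
11. Massey, J.L., Mathys, P.: The collision channel without feedback. IEEE Trans. Inf. Theory **31**(2), 192–204 (1985)
12. Matoba, K., Dimitriadis, N., Fleuret, F.: Benefits of max pooling in neural networks: Theoretical and experimental evidence. Trans. Mach. Learn. Res. (2023)
13. Petersen, P., Voigtlaender, F.: Equivalence of approximation by convolutional neural networks and fully-connected networks. Proc. Amer. Math. Soc. **148**(4), 1567–1581 (2020)
14. Safran, I.: A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417 (2026)
15. Safran, I., Reichman, D., Valiant, P.: How many neurons does it take to approximate the maximum? In: Proc. SODA 2024, pp. 3156–3183. SIAM (2024)
16. Schleimer, S., Wilkerson, D.S., Aiken, A.: Winnowing: Local algorithms for document fingerprinting. In: Proc. SIGMOD 2003, pp. 76–85. ACM (2003)
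17. Šíma, J., Cabessa, J.: The power of max pooling layer. In: Proc. ICANN 2025. Springer (2025)
18. Turán, P.: On an extremal problem in graph theory (in Hungarian). Mat. Fiz. Lapok **48**, 436–452 (1941)
19. Valiant, L.G.: Parallelism in comparison problems. SIAM J. Comput. **4**(3), 348–355 (1975)
20. Yuval, G.: An algorithm for finding all shortest paths using $N^{2.81}$ infinite-precision multiplications. Inf. Process. Lett. **4**(6), 155–156 (1976)
21. Zhang, R.: Making convolutional networks shift-invariant again. In: Proc. ICML 2019, pp. 7324–7334. PMLR (2019)
22. Zimmermann, J.P.: Two hidden layers suffice: The caterpillar net. arXiv:2610.26795 (2026)
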